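# The Price of Not Knowing the Channel in Learning from Corrupted Chain-of-Thought

Claude

*Autonomous unpublished manuscript*

## Abstract

Reasoning traces used for training contain errors, and the mechanism behind the errors is rarely known. We quantify what this ignorance costs. A deterministic teacher from a class of $N$ candidates emits $T$ tokens from a vocabulary of size $K$, and a fixed unknown channel then corrupts the tokens independently. The rows of the channel have Hellinger separation $\gamma$. Our lower bounds hold for $\gamma\le 1/8$ and the worst class of size $N$.

For Huber channels with contamination level $\alpha<1/2$, we show that the known-channel rate is in general unattainable, which answers an open question. When $K\ge3$ and $\log N\ge K^2$, the separation governing the $\log N$ term is the *geometric mean* of $\gamma$ and the worst-case Huber separation $\gamma_\alpha$. One learner attains this rate without knowing $\alpha$ or $\gamma$, whereas tokenwise empirical risk minimization guarantees only $\gamma_\alpha$.

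We then allow any channel with distinct rows and recover the teacher up to a relabeling of the vocabulary. For error $\epsilon$, failure probability $\delta$, and $L=\log(N/\delta)$, the minimax sample complexity is the known-channel rate plus
$$\frac{1}{\epsilon T\gamma}\min\left\{K^{4/3}(L/\gamma)^{1/3},\ K^{3/2}L^{1/4}\right\}.$$
This holds up to universal constants if $L\ge K$ or $T\le K^{1/3}$, and up to a further additive $O(K/\epsilon)$ otherwise.

## 1 Introduction

The statistical theory of chain-of-thought (CoT) supervision was first developed for clean traces (Joshi et al., 2025; Altabaa et al., 2025; Hanneke et al., 2026; Li, 2026). Anonymous (2026) studied traces whose tokens pass through a noisy channel $M$. When $M$ is known, the rate depends on how well its rows are separated. When $M$ is unknown but preserves each token with probability at least $1-\alpha>1/2$, tokenwise empirical risk minimization (ERM) attains the rate of the worst such channel.

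These results leave two gaps. An unknown channel may be far more informative than the worst one, and that paper asks whether a learner can exploit this. An unknown channel may also corrupt most tokens, in which case neither result applies. Both gaps lead to the same question:

> *How many corrupted traces are needed when the channel is informative but the learner is not told what it is?*

Such a learner has two tasks. It must *group* the positions at which the teacher emits the same token, and it must *name* the groups. Grouping is difficult because the channel has about $K^2$ parameters, which may exceed the number of observed tokens. Naming is difficult because a few misgrouped positions can overturn a narrow vote. The two tasks turn out to have different costs.

**Contributions.** Let $\Gamma_T(x)=1-(1-x)^T$, so that the known-channel rate is $L/(\epsilon\Gamma_T(\gamma))$. All results concern finite classes, realizable deterministic teachers, and independent offline corruption. The lower bounds require $\gamma\le1/8$ and sufficiently small $\epsilon,\delta$.

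- For unknown Huber channels with $K\ge3$ and $\log N\ge K^2$, we prove the minimax rate
$$\Theta\left(\frac{\log N}{\epsilon\,\Gamma_T(\sqrt{\gamma\gamma_\alpha})}+\frac{K+\log(1/\delta)}{\epsilon\,\Gamma_T(\gamma_\alpha)}\right),\qquad \gamma_\alpha=1-2\sqrt{\alpha(1-\alpha)}.$$
The first term is necessary even if the channel is known to be one of two. Full adaptation is therefore impossible, but ERM can be improved by an unbounded factor.

- For arbitrary unknown channels with distinct rows, we determine the rate of learning up to relabeling. The bounds match in all of $N,K,T,\gamma,\epsilon,\delta$ if $L\ge K$ or $T\le K^{1/3}$. This includes every case of ordinary multiclass label noise ($T=1$). The cost of ignorance is additive, decreases as $1/T$, and is absorbed by the known-channel rate once $L\ge K^2$.

- The second result uses a test that does not estimate the channel. It compares empirical entropies on blocks of exactly equal size, and can succeed with far fewer observations than the channel has entries.

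## 2 Related Work

**Statistical theories of CoT supervision.** Li (2026) gives the optimal rate for clean traces and lists noisy supervision as an open direction. We use the model of Anonymous (2026) and take its two minimax rates as benchmarks. The adaptivity question is posed in Appendix A of that paper. Sriraman et al. (2026) study noisy experts whose errors affect later states, a regime we do not treat.

**Learning with corrupted labels and channels.** Loss correction uses a known or estimated transition matrix (Patrini et al., 2017), whose identifiability is a question in itself (Liu et al., 2023). Zhu et al. (2024) show that ignoring the noise is nearly optimal in a worst-case model. Wu et al. (2023) characterize online learning, up to a logarithm, when each label has a known convex set of possible observation laws. In our setting the rows of the true channel are well separated, but the sets of *possible* rows nearly touch (Section 4) or coincide (Section 5). The score in Section 4 is that of the maximum mutual information decoder (Goppa, 1975; Csiszár & Körner, 1981).

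**Distribution testing.** The exponents in Section 5 are those of Hellinger closeness testing on $K^2$ symbols (Diakonikolas & Kane, 2016; Daskalakis et al., 2018). Our lower bound adapts the heavy and light symbols used in that literature. Diakonikolas et al. (2021) give high-probability rates in total variation. Comparing two candidates is a structured form of conditional independence testing (Canonne et al., 2018). The direct formulation has $K^3$ cells, and our test pays for only $O(K^2)$. We also use the monotone splitting argument of Agrawal (2022), the soft-covering idea of Wyner (1975), and the use of zero-sum theorems to find divisible subgraphs (Alon et al., 1984).

## 3 Problem Setting

**Notation.** The vocabulary $\Sigma$ has size $K\ge2$. For laws $p,q$ on $\Sigma$, let
$$\mathrm{BC}(p,q)=\sum_z\sqrt{p(z)q(z)},\qquad d_{\rm H}^2(p,q)=\|\sqrt p-\sqrt q\|_2^2=2\big(1-\mathrm{BC}(p,q)\big).$$
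We use $\mathrm{TV}\le d_{\rm H}$ and $1/\Gamma_T(x)\asymp1+1/(Tx)$. The symbols $c,C,\lesssim,\asymp$ involve only universal constants.

**Teacher and channel.** A finite class of deterministic autoregressive models induces a class $\mathcal G$ of rollout maps $g:\mathcal X\to\Sigma^T$, with $|\mathcal G|\le N$. Every finite family of such maps arises in this way. The teacher $g^\star$ belongs to $\mathcal G$. The learner sees $n$ independent pairs $(x_i,z_{i,1:T})$, where $x_i\sim\rho$ and, given $x_i$, the tokens $z_{i,t}\sim M(g^\star_t(x_i),\cdot)$ are independent. The row-stochastic matrix $M$ is unknown. Its separation is
$$\gamma(M)=\min_{a\ne b}\big(1-\mathrm{BC}(M(a,\cdot),M(b,\cdot))\big).$$

We study two families:
$$\mathcal M(\gamma)=\{M:\gamma(M)\ge\gamma\},\qquad \mathcal H(\alpha,\gamma)=\{M\in\mathcal M(\gamma):M(a,a)\ge1-\alpha\ \text{for all }a\}.$$
The second consists of the Huber channels of level $\alpha<1/2$ with separation at least $\gamma$. Every Huber channel of level $\alpha$ has $\gamma(M)\ge\gamma_\alpha$ (Anonymous, 2026, equation 16).

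**Minimax PAC criterion.** For $x\sim\rho$ and $t$ uniform on $[T]$, define
$$\mathrm{err}(g)=\Pr\big(g_t(x)\ne g_t^\star(x)\big),\qquad \mathrm{err}^\circ(g)=\min_\sigma\mathrm{err}(\sigma\circ g).$$
Here $\sigma$ ranges over permutations of $\Sigma$, and one permutation must serve all prompts and positions. Over $\mathcal M(\gamma)$ this allowance is needed, since relabeling the teacher and permuting the rows of $M$ leaves the data law unchanged.

Let $n_{\rm Hub}$ be the least $n$ such that every class of size at most $N$ has a learner with $\Pr(\mathrm{err}>\epsilon)\le\delta$ for all $\rho$, $g^\star$, and $M\in\mathcal H(\alpha,\gamma)$. Define $n_{\rm blind}$ in the same way with $\mathrm{err}^\circ$ and $\mathcal M(\gamma)$. Learners may be randomized and improper.

Throughout, $N\ge4$, $\epsilon<1/64$, and $\delta<c_0$ for a universal $c_0\le1/16$. Put $L=\log(N/\delta)$ and $L'=\log(32N/\delta)\asymp L$.

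**Benchmarks.** Theorem 5.2 of Anonymous (2026) states that the worst-case sample complexity for any fixed known $M$ with $\gamma(M)>0$ is
$$\Theta\big(L/(\epsilon\Gamma_T(\gamma(M)))\big).\tag{1}$$
Over the whole Huber family it is $\Theta(L/(\epsilon\Gamma_T(\gamma_\alpha)))$, and ERM attains this rate.

## 4 Unknown Huber Channels: A Geometric-Mean Law

We begin with channels that preserve a majority. A correctly formed group can then be named by a vote with margin $\kappa=1/2-\alpha$, where $2\kappa^2\le\gamma_\alpha\le4\kappa^2$.

Suppose a group of $m$ positions contains a few that carry another token, whose row is biased in the opposite direction by $\tau\asymp\sqrt\gamma$. About $m\kappa/\tau$ such positions cancel the margin. They supply only about $m\kappa\tau$ nats of evidence, so they cannot be detected among $N$ candidates until $m\kappa\tau\gtrsim\log N$. This is the source of the geometric mean.

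**Theorem 4.1 (Lower bound).** *If $K\ge3$ and $\gamma_\alpha\le\gamma\le1/8$, then*
$$n_{\rm Hub}\ \ge\ \frac c\epsilon\left[\frac{\log N}{\Gamma_T(\sqrt{\gamma\gamma_\alpha})}+\frac{\min\{K,\log N\}+\log(1/\delta)}{\Gamma_T(\gamma_\alpha)}\right].$$
*The first term is necessary even when $M$ is known to be one of two given channels.*

To describe the estimator, call $s=(i,t)$ a *position* and write $g(s)=g_t(x_i)$. A *fiber* of $g$ is a set of positions $g^{-1}(j)$. A *conflict* for $(g,h)$ is a pair $\{s,s'\}$ with $g(s)=g(s')$ and $h(s)\ne h(s')$. Let $\mathrm{cf}(g,h)$ be the largest number of disjoint conflicts. For $\mathcal S\subseteq\mathcal G$, choose
$$\mathrm{Coarsest}(\mathcal S)\in\arg\min_{h\in\mathcal S}\max_{g\in\mathcal S}\mathrm{cf}(g,h).$$
This rule guards against candidates that fit well by splitting a fiber of the teacher.

Let $U=C_1(K^2+L)$ for a large universal $C_1$. The estimator has three steps.

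1. Compute $\Lambda(g)=\max_{M'}\sum_s\log M'(g(s),z_s)$, the maximum being over all channels. Keep $\mathcal S=\{g:\Lambda(g)\ge\max_h\Lambda(h)-U\}$.
2. Set $\hat g=\mathrm{Coarsest}(\mathcal S)$.
3. Let $\hat\sigma(j)$ be a most frequent observed token on the fiber $\hat g^{-1}(j)$. Output $\hat\sigma\circ\hat g$.

The estimator depends only on the data, the class, and $\delta$.

**Theorem 4.2 (Adaptive upper bound).** *Let $M$ be any Huber channel of level $\alpha<1/2$, and put $\gamma=\gamma(M)$. Then $\Pr(\mathrm{err}(\hat\sigma\circ\hat g)>\epsilon)\le\delta$ whenever*
$$n\ \ge\ \frac C\epsilon\left[\frac{K^2+\log N}{\Gamma_T(\sqrt{\gamma\gamma_\alpha})}+\frac{K+\log(1/\delta)}{\Gamma_T(\gamma_\alpha)}\right].$$

**Remark 4.3 (Matching minimax rate).** In the range of Theorem 4.1, the bounds match for $\log N\ge K^2$. If also $T\gamma\le1$ and the first term dominates, ignorance multiplies the sample size by $\Theta(\sqrt{\gamma/\gamma_\alpha})$. For $\log N\le K$, the lower bound equals the worst-case Huber rate, so the extra separation gives no improvement.

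**Remark 4.4 (ERM does not adapt).** Consider the hypercube class that Anonymous (2026, Appendix C.3) uses against the channel swapping two tokens $a,b$. With uniform tie-breaking, symmetry gives the error of ERM the same law for every teacher in this class. The all-$a$ teacher never uses row $b$, so that row can be replaced by $\delta_b$ without changing the data. The new channel has separation at least $1-\sqrt{1/2}$, yet ERM still needs $\Omega(\log N/(\epsilon\Gamma_T(\gamma_\alpha)))$ examples.

Proofs are in Appendix B.

## 5 Arbitrary Unknown Channels

We now assume only that the rows of $M$ are distinct. The clean token need not be the most likely observation, or even a possible one. Define
$$\Psi=\frac1\gamma\min\left\{K^{4/3}(L/\gamma)^{1/3},\ K^{3/2}L^{1/4}\right\}.$$

### 5.1 Estimator and upper bound

The score $\Lambda$ can have a bias of order $K^2$, and this bias depends on the sizes of the fibers. We therefore compare candidates on blocks of one common size. For a partition $\mathcal P$ of a set of positions, let $m_B(z)$ count the occurrences of $z$ in block $B$, and put
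$$F(\mathcal P)=\sum_{B\in\mathcal P}\sum_z m_B(z)\log m_B(z).$$
A larger value of $F$ means a smaller empirical entropy.

**Lemma 5.1 (Entropy comparison).** *Let $z_s\sim p_s$, $s\in S$, be independent. Let $\mathcal P,\mathcal Q$ partition $S$ into blocks of a common size $\Delta\ge2$, with $p_s$ constant on each block of $\mathcal P$. Let $q_s$ be the average law on the block of $\mathcal Q$ containing $s$. Put*
$$D=|S|,\qquad W=DK/\Delta,\qquad H=\sum_{s\in S}d_{\rm H}^2(p_s,q_s).$$
*For every $x>0$, with probability at least $1-3e^{-x}$,*
$$F(\mathcal P)-F(\mathcal Q)\ge\frac{H^2}{8(H+W)}-\theta(x),\qquad\theta(x):=C_0\left(\sqrt{x\min\{D,W\}}+x\right),$$
*where $C_0$ is universal.*

For each ordered pair $(g,h)$ with $k=\mathrm{cf}(g,h)\ge8K$, the estimator runs the following test. The first two steps use only the prompts.

1. Fix $k$ disjoint conflicts, and let $\Delta$ be the largest power of two not exceeding $k/(4K)$. Retain at least $k/2$ conflicts, so that their union $S$ meets every fiber of $g$ and of $h$ in a multiple of $\Delta$ positions. Appendix C.2 shows that this is possible.
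2. Cut the fibers of $g$ within $S$ into blocks of size $\Delta$, keeping each retained conflict inside one block. Call the result $\mathcal P_g$. Cut the fibers of $h$ within $S$ into blocks of size $\Delta$ to obtain $\mathcal P_h$.
3. Reject $g$ if $F(\mathcal P_h)-F(\mathcal P_g)>\theta(L')$.

The output is $\hat g=\mathrm{Coarsest}(\mathcal S)$, where $\mathcal S$ is the set of candidates never rejected. If $\mathcal S$ is empty, the output is arbitrary. This estimator also depends only on the data, the class, and $\delta$.

**Theorem 5.2 (Upper bound).** *For any channel with $\gamma=\gamma(M)>0$, we have $\Pr(\mathrm{err}^\circ(\hat g)>\epsilon)\le\delta$ whenever*
$$n\ \ge\ \frac C\epsilon\left[\frac L{\Gamma_T(\gamma)}+\frac\Psi T+K\right].$$

### 5.2 Matching minimax rate

**Theorem 5.3 (Lower bound).** *For all $K\ge2$ and $0<\gamma\le1/8$,*
$$n_{\rm blind}\ \ge\ \frac c\epsilon\left[\frac L{\Gamma_T(\gamma)}+\frac\Psi T\right].$$
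*Since $\Psi\ge K^{4/3}$, this matches Theorem 5.2 up to universal constants whenever $L\ge K$ or $T\le K^{1/3}$.*

**Remark 5.4 (Channel knowledge and trace length).** Fix $\gamma\le1/8$ and suppose $L\ge K$. Up to factors depending on $\gamma$, the ratio of $n_{\rm blind}$ to the known-channel rate is
$$1+\frac1T\left(\frac{K^2}{L}\right)^{2/3}.$$
The ratio is bounded exactly when $LT^{3/2}\gtrsim K^2$. With a known channel, longer traces stop helping at $T\asymp1/\gamma$. With an unknown channel they keep helping until this second threshold. If $L\ge K^2$, the ratio is bounded by a universal constant for every $T$ and $\gamma$.

The remaining relabeling can be removed with an amount of clean data that does not depend on the class.

**Corollary 5.5 (Naming from clean tokens).** *Suppose $\mathrm{err}^\circ(\hat g)\le\epsilon$. From $O((K+\log(1/\delta))/\epsilon)$ fresh clean triples $(x,t,g^\star_t(x))$, with $x\sim\rho$ and $t$ uniform, one obtains $\hat\sigma$ such that $\mathrm{err}(\hat\sigma\circ\hat g)\le9\epsilon$ with probability at least $1-\delta$.*

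Proofs are in Appendix C.

## 6 Conclusion

Not knowing the channel has two separate costs. Grouping has an additive cost, which large classes absorb and long traces reduce. Naming from a narrow majority has a multiplicative cost, even when only one bit of naming is in doubt.

Our bounds do not match in every regime. For Huber channels the range $K<\log N<K^2$ is unresolved. For arbitrary channels an additive gap of $O(K/\epsilon)$ remains when $L<K$ and $T>K^{1/3}$. We prove no new lower bounds for $\gamma>1/8$. Both estimators enumerate the class, and we make no claim of computational efficiency.

## A Auxiliary Facts

Given the prompts, the observations $z_s$ are independent with laws $p_s=M(g^\star(s),\cdot)$. If $g^\star(s)\ne g^\star(s')$, the triangle inequality gives, for every law $q$,
$$d_{\rm H}^2(p_s,q)+d_{\rm H}^2(p_{s'},q)\ge\tfrac12d_{\rm H}^2(p_s,p_{s'})\ge\gamma(M).\tag{2}$$

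**Lemma A.1 (Selection).** *Suppose $g^\star\in\mathcal S$ and $\mathrm{cf}(g,g^\star)\le k$ for all $g\in\mathcal S$. Then $\hat g=\mathrm{Coarsest}(\mathcal S)$ satisfies $\mathrm{cf}(\hat g,g^\star)\le k$ and $\mathrm{cf}(g^\star,\hat g)\le k$. Moreover, for some permutation $\sigma$, the maps $\sigma\circ\hat g$ and $g^\star$ differ on at most $4k$ positions.*

*Proof.* The first bound holds because $\hat g\in\mathcal S$. The second holds because
$$\mathrm{cf}(g^\star,\hat g)\le\max_{g\in\mathcal S}\mathrm{cf}(g,\hat g)\le\max_{g\in\mathcal S}\mathrm{cf}(g,g^\star).$$
Delete a maximum family of disjoint conflicts in each direction. On the remaining positions the two maps have the same fibers. The resulting bijection of labels extends to a permutation. ∎

The next lemma extends the argument of Agrawal (2022) to non-identical draws and sparse cells. For $\nu>0$, let $\psi_\nu(k)=k\log(k/\nu)-k+\nu$.

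**Lemma A.2 (Concentration of counts).** *Split independent observations into blocks. For each cell $i=(B,z)$, let $m_i=m_B(z)$ and $\mu_i=\mathbb Em_i$. Use one of the following choices for all cells:*

*(a) $\nu_i=\mu_i$ and $w_i=1$, omitting cells with $\mu_i=0$;*

*(b) $\nu_i=\max\{\mu_i,1\}$ and $w_i=\min\{\mu_i,1\}$.*

*Put $R=\sum_i\psi_{\nu_i}(m_i)$ and $w=\sum_iw_i$. For $x>0$, each of $R-\mathbb ER$ and $\mathbb ER-R$ exceeds $C(\sqrt{wx}+x)$ with probability at most $e^{-x}$. In case (a), $\mathbb ER\le2w$.*

*Proof.* Write $\psi_{\nu_i}(m_i)=\xi_i^++\xi_i^-$, where the two terms are its restrictions to $m_i>\nu_i$ and $m_i<\nu_i$. They are respectively nondecreasing and nonincreasing in $m_i$.

If $\nu_i=\mu_i$, the Chernoff bounds give $\Pr(\xi_i^\pm\ge y)\le e^{-y}$ for $y>0$. This also proves the last claim.

Otherwise $\mu_i<\nu_i=1$. Then $1-\xi_i^-=\mathbf 1\{m_i\ge1\}$ has mean at most $\mu_i$. For integers $k\ge2$,
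$$\Pr(m_i\ge k)\le\mu_i^k/k!\le\mu_i(e/k)^k=e\mu_i e^{-\psi_1(k)}.$$

In all cases, up to a sign and an additive constant, each $\xi_i^\pm$ is a nonnegative variable with tail at most $ew_ie^{-y}$. Its $j$th moment is then at most $ew_ij!$. For $|u|\le1/2$, this gives
$$\log\mathbb Ee^{u(\xi_i^\pm-\mathbb E\xi_i^\pm)}\le ew_i\sum_{j\ge2}|u|^j\le2ew_iu^2.$$

Occupancy counts of independent balls are negatively associated, whether or not the balls have the same law (Dubhashi & Ranjan, 1998). So for nonnegative functions of distinct counts that are monotone in the same direction, the expectation of the product is at most the product of the expectations. Apply this separately to $\sum_i\xi_i^+$ and $\sum_i\xi_i^-$, and combine the two by Cauchy–Schwarz. We obtain
$$\log\mathbb Ee^{u(R-\mathbb ER)}\le8ewu^2\qquad(|u|\le1/4).$$
Markov's inequality finishes the proof. ∎

## B Proofs for Section 4

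### B.1 Proof of Theorem 4.1

Let $\tau=\sqrt{2\gamma}$, so that $2\kappa\le\tau\le1/2$. On two tokens $(a,b)$, define
$$M^+=\begin{pmatrix}\frac12+\kappa&\frac12-\kappa\\[2pt] \frac12-\tau&\frac12+\tau\end{pmatrix},\qquad M^-=\begin{pmatrix}\frac12+\tau&\frac12-\tau\\[2pt] \frac12-\kappa&\frac12+\kappa\end{pmatrix},$$
and leave all other tokens uncorrupted. Since $1-\mathrm{BC}\ge\mathrm{TV}^2/2$, both channels lie in $\mathcal H(\alpha,\gamma)$. Applying (1) to $M^+$ gives $n\gtrsim L/\epsilon$. It remains to prove the three terms containing $1/T$.

Put $\beta=8\epsilon$. In each construction a prompt $x_0$ has mass $1-\beta$, and every candidate repeats a third, uncorrupted token on it. We call the other prompts informative.

**The geometric-mean term.** Let $N_0=\lfloor N/2\rfloor$ and $\eta=\kappa/(\kappa+\tau)\le1/3$. An informative prompt is an array $(B_{t,k})_{t\le T,\,k\le N_0}$ of independent Bernoulli$(\eta)$ bits. At position $t$, candidate $g_k^+$ outputs $b$ if $B_{t,k}=1$ and $a$ otherwise. Candidate $g_k^-$ does the opposite. Let $P^\pm$ be the data law under $(g_k^\pm,M^\pm)$, with $k$ uniform.

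Condition on which examples are informative, and let $m$ be the number of informative positions. Let $P^0$ be the law under which their observations are independent, uniform on $\{a,b\}$, and independent of the prompts. Encode $a,b$ as $y=1,-1$. For fixed $k$, one position has likelihood ratio
$$r_k=1\pm2y\,u(B_{t,k}),\qquad u(0)=\kappa,\quad u(1)=-\tau.$$
Our choice of $\eta$ gives $\mathbb Eu=0$ and $\mathbb Eu^2=\kappa\tau$. Hence $\mathbb E_0[r_kr_{k'}]=1+4\kappa\tau\mathbf 1\{k=k'\}$, and
$$\chi^2(P^\pm\|P^0)=\frac{(1+4\kappa\tau)^m-1}{N_0}.$$
If $4\kappa\tau m\le0.01\log N_0$, this is at most $(N_0^{0.01}-1)/N_0\le0.01$. Then $\mathrm{TV}(P^+,P^-)\le0.1$.

By Markov's inequality, $m\le10\beta nT$ with probability at least $0.9$. So if $n\le c\log N/(\epsilon T\kappa\tau)$, every test of the sign has average error above $0.4$.

A predictor with error at most $\epsilon$ determines the sign. Its population frequency of $b$ on informative positions is within $1/8$ of the teacher's, which is at most $1/3$ or at least $2/3$. Therefore $n\gtrsim\log N/(\epsilon T\sqrt{\gamma\gamma_\alpha})$.

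**The vocabulary term.** Let $k=\min\{\lfloor(K-1)/2\rfloor,\lfloor\log_2N\rfloor\}$. Take $k$ disjoint token pairs $(a_j,b_j)$ that avoid the token used at $x_0$. Take $k$ informative prompts of mass $\beta/k$ each.

For $\omega\in\{+,-\}^k$, let the channel act on pair $j$ as $M^{\omega_j}$. On prompt $j$, the teacher repeats $a_j$ if $\omega_j=+$ and $b_j$ otherwise. Only the rows $(\frac12\pm\kappa,\frac12\mp\kappa)$ are used. Since $\kappa\le1/4$, their KL divergence is at most $4\kappa^2/(\frac14-\kappa^2)\le22\kappa^2$.

Flipping one $\omega_j$ therefore changes the data law by at most $22\kappa^2\beta nT/k$ in KL divergence. If this is at most $1/2$, the total variation is at most $1/2$. For uniform $\omega$, each predicted token on prompt $j$ is then wrong with probability at least $1/4$.

The error from informative prompts lies in $[0,\beta]$ and has mean at least $\beta/4$. It thus exceeds $\beta/8=\epsilon$ with probability at least $1/7>\delta$. Hence $n\gtrsim\min\{K,\log N\}/(\epsilon T\gamma_\alpha)$.

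**The confidence term.** Use the same construction with $k=1$. An error of at most $\epsilon$ determines $\omega$. The Bretagnolle–Huber inequality gives $2\delta\ge\frac12\exp(-22\kappa^2\beta nT)$, so $n\gtrsim\log(1/\delta)/(\epsilon T\gamma_\alpha)$. ∎

### B.2 Proof of Theorem 4.2

We condition on the prompts until the last step.

**Grouping.** For $g\in\mathcal G$, let $q^g_s$ be the average law on the fiber of $g$ containing $s$. Put
$$H_g=\sum_sd_{\rm H}^2(p_s,q_s^g),\qquad \Lambda^\star=\sum_s\log p_s(z_s).$$
The maximum defining $\Lambda(g)$ is attained at the empirical laws of the fibers. Thus
$$\Lambda(g)-\Lambda^\star=\sum_s\log\frac{q^g_s(z_s)}{p_s(z_s)}+R_g,$$
where $R_g$ is the statistic of Lemma A.2(a) for the fibers of $g$.

That lemma gives $R_g\lesssim K^2+L'$ except with probability $e^{-L'}$. Also,
$$\mathbb E\prod_s\sqrt{q_s^g(z_s)/p_s(z_s)}=\prod_s\mathrm{BC}(p_s,q^g_s)\le e^{-H_g/2},$$
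so the sum of log-ratios is at most $2L'-H_g$ except with probability $e^{-L'}$. For $C_1$ large, with probability at least $1-\delta/16$,
$$\Lambda(g)\le\Lambda^\star-H_g+U\qquad\text{for all }g\in\mathcal G.$$

Since $\Lambda(g^\star)\ge\Lambda^\star$, the teacher belongs to $\mathcal S$, and every $g\in\mathcal S$ has $H_g\le2U$. By (2), every such $g$ has $\mathrm{cf}(g,g^\star)\le2U/\gamma$.

For each $g$, fix a permutation $\sigma_g$ minimizing the size of $E_g=\{s:\sigma_g(g(s))\ne g^\star(s)\}$. These objects do not depend on the noise. Lemma A.1 gives
$$|E_{\hat g}|\le D:=8U/\gamma.$$

**Bias of the vote.** Write $\sigma=\sigma_{\hat g}$, $E=E_{\hat g}$, and $B_j=\hat g^{-1}(j)$. The fibers with $|B_j\cap E|>|B_j|/2$ have total size at most $2D$. Let $J$ index the other nonempty fibers for which $\hat\sigma(j)\ne\sigma(j)$. Put $B_J=\bigcup_{j\in J}B_j$ and $X=|B_J|$.

Fix $j\in J$. Let $a=\sigma(j)$, and let $q$ be the average law on $B_j$. The differences $p_s(a)-q(a)$ sum to zero over $B_j$, so
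$$|B_j\setminus E|\,\big(M(a,a)-q(a)\big)=\sum_{s\in B_j\cap E}\big(q(a)-p_s(a)\big)\le\sum_{s\in B_j\cap E}d_{\rm H}(p_s,q).$$
Use $|B_j|\le2|B_j\setminus E|$ and $M(a,a)\ge\frac12+\kappa$, sum over $J$, and apply Cauchy–Schwarz. This gives
$$\sum_{s\in B_J}p_s\big(\sigma(\hat g(s))\big)\ge\left(\tfrac12+\kappa\right)X-2\sqrt{2UD}.$$

For $j\in J$, the token $\sigma(j)$ occupies at most half of $B_j$, since another token is at least as frequent. With $\zeta_s(a)=\mathbf 1\{z_s=a\}-p_s(a)$, we conclude that
$$\kappa X\le2\sqrt{2UD}+\Big|\sum_{s\in B_J}\zeta_s\big(\sigma(\hat g(s))\big)\Big|.\tag{3}$$

**Noise of the vote.** Let $A=\{s:g^\star(s)\in\sigma(J)\}$. Then $A\setminus E=B_J\setminus E$, so $|A|\le X+D$. The sum in (3) equals
$$\sum_{s\in A}\zeta_s(g^\star(s))-\sum_{s\in A\cap E}\zeta_s(g^\star(s))+\sum_{s\in B_J\cap E}\zeta_s\big(\sigma(\hat g(s))\big).$$

The first sum is one of only $2^K$ sums fixed before the noise is drawn, so it incurs no $\log N$. Each of the other two is one of at most $N2^K$ such sums, indexed by $(g,J)$. Apply Hoeffding's inequality to each of these sums with its own number of terms, and take a union bound. Except with probability $3\delta/8$, the first sum is $O(\sqrt{(X+D)(K+\log(1/\delta))})$ and the other two are $O(\sqrt{DU})$.

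Since $K+\log(1/\delta)\lesssim U$, inequality (3) becomes
$$\kappa X\lesssim\sqrt{DU}+\sqrt{X(K+\log(1/\delta))}.$$
The output errs on at most $3D+X$ training positions. Solving for $X$ and using $\gamma\ge\gamma_\alpha\asymp\kappa^2$ gives
$$3D+X\lesssim\frac U{\sqrt{\gamma\gamma_\alpha}}+\frac{K+\log(1/\delta)}{\gamma_\alpha}.\tag{4}$$

**Generalization.** There are at most $NK^K$ possible outputs. By the Chernoff bound over prompts, an output with error above $\epsilon$ errs on more than $nT\epsilon/2$ training positions, except with probability $e^{-n\epsilon/8}$. Under the stated sample size, $NK^Ke^{-n\epsilon/8}\le\delta/2$, and $nT\epsilon/2$ exceeds the bound (4). The failure probabilities sum to less than $\delta$. ∎

## C Proofs for Section 5

### C.1 Proof of Lemma 5.1

Put $\mu_s(z)=\Delta p_s(z)$ and $\nu_s(z)=\Delta q_s(z)$. These are the expected counts in the blocks of $\mathcal P$ and $\mathcal Q$ containing $s$. Define
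$$\phi(\mu,\nu)=\frac{(\mu-\nu)^2}{1+\max\{\mu,\nu\}},\qquad\mathcal E=\frac1\Delta\sum_{s,z}\phi(\mu_s(z),\nu_s(z)).$$

For $a=(\sqrt\mu-\sqrt\nu)^2$, we have $a\le\max\{\mu,\nu\}$ and $(\mu-\nu)^2\ge a\max\{\mu,\nu\}$. Hence $\phi\ge a^2/(1+a)$. Since $\Delta^{-1}\sum_{s,z}a=H$ and $\Delta^{-1}\sum_{s,z}1=W$, Cauchy–Schwarz gives
$$\mathcal E\ge H^2/(H+W).\tag{5}$$
It suffices to show that $F(\mathcal P)-F(\mathcal Q)\ge\mathcal E/8-\theta(x)$ with the stated probability.

**Step 1: the mean.** Let $f(k)=k\log k$ and $\Phi(\mu)=\mathbb Ef(\mathrm{Bin}(\Delta,\mu/\Delta))$ for $0\le\mu\le\Delta$. For integers $k\ge0$,
$$f(k+1)-f(k)\le1+\log(k+1),$$
$$f(k+2)-2f(k+1)+f(k)=\int_{-1}^1\frac{1-|u|}{k+1+u}\,du\ge\frac1{k+1}.$$

The derivative $\Phi'$ is the mean of the first difference under $\mathrm{Bin}(\Delta-1,\mu/\Delta)$. The second derivative $\Phi''$ is $1-1/\Delta$ times the mean of the second difference under $\mathrm{Bin}(\Delta-2,\mu/\Delta)$. Write $\log^+\mu=\log\max\{\mu,1\}$. Jensen's inequality and $\Phi\ge0$ give
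$$\Phi(\mu)\ge\mu\log^+\mu,\qquad\Phi'(\mu)\le2+\log^+\mu,\qquad\Phi''(\mu)\ge\frac1{2(1+\mu)}.\tag{6}$$
Thus the Bregman divergence $\mathrm{Br}(\mu,\nu)=\Phi(\mu)-\Phi(\nu)-\Phi'(\nu)(\mu-\nu)$ is at least $\phi(\mu,\nu)/4$.

Counts in $\mathcal P$ are binomial. Counts in $\mathcal Q$ are sums of $\Delta$ independent Bernoulli variables. Among such sums with a given mean, the binomial maximizes the expectation of every convex function (Hoeffding, 1956). Therefore
$$\mathbb E[F(\mathcal P)-F(\mathcal Q)]\ge\frac1\Delta\sum_{s,z}\big[\Phi(\mu_s(z))-\Phi(\nu_s(z))\big]=\frac1\Delta\sum_{s,z}\mathrm{Br}(\mu_s(z),\nu_s(z)).\tag{7}$$
The equality holds because the linear terms cancel within each block of $\mathcal Q$. Equal block sizes are needed here, so that one function $\Phi$ serves both partitions.

**Step 2: decomposition and truncation.** Let $R_{\mathcal P},R_{\mathcal Q}$ be the statistics of Lemma A.2(b). Define
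$$y(\mu,\nu)=\log^+\nu-\log^+\mu,\qquad\bar y=\max\{y,-3\}.$$
Let $Y_s,\bar Y_s$ be these functions evaluated at $(\mu_s(z_s),\nu_s(z_s))$. From $k\log k=\psi_v(k)+k\log v+k-v$, there is a deterministic $A_0$ such that
$$F(\mathcal P)-F(\mathcal Q)=R_{\mathcal P}-R_{\mathcal Q}-\sum_sY_s+A_0\ \ge\ X:=R_{\mathcal P}-R_{\mathcal Q}-\sum_s\bar Y_s+A_0.$$

We claim that
$$\mathrm{Br}(\mu,\nu)-\mu(\bar y-y)\ge\phi(\mu,\nu)/4.\tag{8}$$
If $y\ge-3$, this was shown in Step 1. If $y<-3$, then $\mu>\nu$, so $\phi\le\mu$. Convexity and $\Phi(0)=0$ give $\nu\Phi'(\nu)\ge\Phi(\nu)$. By (6),
$$\mathrm{Br}(\mu,\nu)\ge\Phi(\mu)-\mu\Phi'(\nu)\ge\mu(-y-2)=\mu(\bar y-y)+\mu,$$
which proves (8).

Since $\mathbb E(\bar Y_s-Y_s)=\Delta^{-1}\sum_z\mu_s(z)(\bar y-y)$, inequalities (7) and (8) yield $\mathbb EX\ge\mathcal E/4$.

**Step 3: fluctuations.** Let $u=\max\{\mu,1\}$ and $v=\max\{\nu,1\}$. Then
$$\phi(\mu,\nu)\ge\frac{(u-v)^2}{2\max\{u,v\}}\ge\frac12(\sqrt u-\sqrt v)^2\ge\frac\mu2\,(e^{y/2}-1)^2.$$
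For $y\ge0$ we have $e^{y/2}-1\ge(y/2)e^{y/4}$. For $y<0$ we have $1-e^{y/2}\ge|\bar y|/4$. In both cases,
$$\mu\,\bar y^2e^{\max\{\bar y,0\}/2}\le32\,\phi(\mu,\nu).$$
Consequently, for $0<\lambda\le1/2$,
$$\sum_s\log\mathbb Ee^{\lambda(\bar Y_s-\mathbb E\bar Y_s)}\le\sum_s\mathbb E\big[e^{\lambda\bar Y_s}-1-\lambda\bar Y_s\big]\le16\lambda^2\mathcal E.$$
Taking $\lambda=1/128$ shows that $\sum_s(\bar Y_s-\mathbb E\bar Y_s)\le\mathcal E/8+128x$, except with probability $e^{-x}$.

Each partition has $W$ cells, whose expected counts sum to $D$. Lemma A.2(b) therefore applies with $w\le\min\{D,W\}$. Use it for the lower tail of $R_{\mathcal P}$ and the upper tail of $R_{\mathcal Q}$. Outside three events of probability at most $e^{-x}$ each, $X\ge\mathcal E/8-\theta(x)$. ∎

### C.2 Proof of Theorem 5.2

**The test is well defined.** Olson (1969) proved that, for a prime power $\Delta$, every sequence of more than $r(\Delta-1)$ elements of $(\mathbb Z/\Delta\mathbb Z)^r$ has a nonempty subsequence with sum zero.

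Represent each conflict by the vector of its intersection sizes with the $K$ fibers of $g$ and the $K$ fibers of $h$. Extract zero-sum subsequences until at most $2K(\Delta-1)\le k/2$ conflicts remain, and retain the extracted ones. Since $\Delta\ge2$ is even, the retained conflicts can be kept inside blocks of $\mathcal P_g$. Finally, $k\le D\le2k$ and $\Delta>k/(8K)$, so $W\le16K^2$.

**The survivors.** Condition on the prompts. Apply Lemma 5.1 with $x=L'$ to the at most $2N$ tests involving $g^\star$, taking $\mathcal P=\mathcal P_{g^\star}$. All of its conclusions hold with probability at least $1-\delta/2$.

In a test $(g^\star,h)$, the lemma gives $F(\mathcal P_h)-F(\mathcal P_{g^\star})\le\theta(L')$. So the teacher survives.

Now consider a test $(g,g^\star)$ with
$$\mathrm{cf}(g,g^\star)\ge k^\star:=C_2(L/\gamma+\Psi),$$
where $C_2$ is a large constant. The test is run, because $\Psi\ge K$. Each retained conflict lies in one block of $\mathcal P_g$, so (2) gives $H\ge H_0:=\gamma D/2$. Hence $g$ is rejected if
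$$\frac{H_0^2}{8(H_0+W)}>2\theta(L').\tag{9}$$
We verify (9) in two cases, using $H_0\ge C_2L/2$.

- If $H_0\ge W$, the left side is at least $H_0/16$ and the right side is $O(\sqrt{LH_0}+L)$. So (9) holds for large $C_2$.
- If $H_0<W$, the left side is at least $H_0^2/(16W)$. Since $L\le H_0\le\min\{D,W\}$, the right side is $O(\sqrt{L\min\{D,W\}})$. It suffices that $(\gamma D)^4\ge CK^4L\min\{D,K^2\}$. This holds if either $\gamma^4D^3\ge CK^4L$ or $\gamma^4D^4\ge CK^6L$. One of these follows from $D\ge C_2\Psi$.

Lemma A.1 now gives $\mathrm{cf}(\hat g,g^\star)\le k^\star$ and $\mathrm{cf}(g^\star,\hat g)\le k^\star$.

**Generalization.** For candidates $g,h$, define
$$\iota(g,h)=\min_{f:\Sigma\to\Sigma}\Pr\big(f(g_t(x))\ne h_t(x)\big).$$
Then
$$\mathrm{err}^\circ(g)\le\iota(g,g^\star)+\iota(g^\star,g).\tag{10}$$
To see this, let $f,f'$ attain the two minima. The map $f$ is injective on $\{j:f'(f(j))=j\}$. Any permutation extending this restriction is correct wherever both $f$ and $f'$ are correct.

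Suppose $\iota(g,h)\ge\epsilon/2$, and let $w(j,a)=\Pr(g_t(x)=j,\ h_t(x)=a)$. For each $j$, split the tokens $a$ greedily into two sets whose weights differ by at most $\max_aw(j,a)$. Each set has weight at least
$$\tfrac12\Big(\sum_aw(j,a)-\max_aw(j,a)\Big),$$
and these lower bounds sum to $\iota(g,h)/2$.

Within a fiber of $g$, two positions whose $h$-labels lie in opposite sets form a conflict. So $\mathrm{cf}(g,h)$ is at least the sum over $j$ of the smaller of the two sample counts. This sum is a minimum over the $2^K$ ways of choosing one set for each $j$.

Each choice gives a sum of $n$ independent variables in $[0,T]$, with total mean at least $nT\epsilon/4$. By the Chernoff bound,
$$\Pr\big(\mathrm{cf}(g,h)\le nT\epsilon/8\big)\le2^Ke^{-n\epsilon/32}.$$

Under the stated sample size, $nT\epsilon/8\ge k^\star$, and a union bound over the pairs involving $g^\star$ costs at most $\delta/2$. So with probability at least $1-\delta$, both terms in (10) are below $\epsilon/2$ for $\hat g$. ∎

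### C.3 Proof of Theorem 5.3

**The known-channel term.** Fix a channel with $\gamma(M)=\gamma$. The hard instances for (1) use only two teacher tokens $a,b$, and label a prompt $x_0$ of mass at least $3/4$ by $a^T$ (Anonymous, 2026, Appendix C.3.1).

Suppose $\mathrm{err}(\sigma\circ g)\le\epsilon$. Then $\sigma^{-1}(a)$ is the most frequent token of $g(x_0)$. Rename that token $a$ and all others $b$. The new predictor is correct wherever $\sigma\circ g$ is correct. So the bound $n\gtrsim L/(\epsilon\Gamma_T(\gamma))$ also holds for $\mathrm{err}^\circ$.

If $L\ge K^2$ or $K$ is bounded, then $\Psi\lesssim L/\gamma$ and the theorem follows. From now on assume $L\le K^2$ and $K\ge K_0$, for a constant $K_0$ chosen below.

**The class.** Let $G=\lfloor K/4\rfloor$ and $\beta=8\epsilon$. Designate distinct tokens $\ast$ and $(u,i)$, for $u\in[G]$ and $i\in\{-1,0,1\}$. On a prompt of mass $1-\beta$, every candidate repeats $\ast$.

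Otherwise the prompt is informative. It lists $T$ independent uniform pairs $(u_t,B_t)\in[G]\times\{\pm1\}^{N-1}$. At position $t$, candidate $g_0$ outputs $(u_t,0)$, and candidate $g_k$ outputs $(u_t,B_{t,k})$ for $1\le k<N$.

Disagreement minimized over permutations is a pseudometric. Distinct candidates are at distance at least $\beta/2=4\epsilon$ in it.

**A prior on channels.** For a small constant $c_1\le1/64$, put
$$r=c_1\Psi/K,\qquad\lambda=8\gamma r/G,\qquad\eta=\tfrac14\min\{1,r/G\}.$$
Then $r\ge c_1K^{1/3}$. Also $\gamma r\le c_1K^{1/2}L^{1/4}\le c_1K$, so $\lambda\le1$.

Independently for each $u,v\in[G]$, draw a uniform sign $\xi_{uv}$ and a level $\ell_{uv}$. The level is $1$ (*heavy*) with probability $\eta$ and $\lambda$ (*light*) otherwise. Define the measure
$$\nu_{u,i}=r\delta_\ast+\sum_{v\in[G]}\sum_{\omega=\pm1}(\ell_{uv}+i\omega\xi_{uv}\lambda)\,\delta_{(v,\omega)}.$$
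Its mass $Z_u=r+2\sum_v\ell_{uv}$ does not depend on $i$. If the teacher uses the token $(u,i)$, give that token the row
$$\tfrac12\delta_{(u,0)}+\tfrac12\,\nu_{u,i}/Z_u.$$
Leave all other tokens uncorrupted.

Any two rows have overlap at most $\sqrt{1/2}$, except possibly $(u,1)$ and $(u,-1)$ when both are used. So under $g_0$ the channel always lies in $\mathcal M(\gamma)$.

Under $g_k$ with $k\ge1$, suppose that every $u$ has at most $2\eta G$ heavy levels. Then $Z_u\le2r+16\gamma r\le4r$, and at least $G/2$ levels are light. Each light level contributes $\lambda/Z_u$ to $\frac12d_{\rm H}^2$ between rows $(u,1)$ and $(u,-1)$. Their separation is therefore at least $G\lambda/(8r)=\gamma$. The condition on heavy levels fails with probability at most $Ge^{-\min\{G,r\}/12}$.

**A Poisson experiment.** Set $B_0=0$. Given $k$ and the channel parameters, form an independent stream for each $u$. Stream $u$ has $\mathrm{Poi}(Z_u)$ independent elements $(B,z)$, with $B$ uniform on $\{\pm1\}^{N-1}$ and $z\sim\nu_{u,B_k}/Z_u$. Let $P_k$ be the law of all streams, averaged over the prior.

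Fix $k\ge1$. For each $(u,v)$, consider the elements of stream $u$ with $z=(v,\omega)$ for some $\omega$, and count those with $\omega B_k=1$ and those with $\omega B_k=-1$. The likelihood ratio $dP_k/dP_0$ depends only on these pairs of counts, which are independent across $(u,v)$. Given the parameters, a pair has law
$$Q_{\ell,\xi}=\mathrm{Poi}(\ell+\xi\lambda)\otimes\mathrm{Poi}(\ell-\xi\lambda)$$
under $P_k$, and law $Q_{\ell,0}$ under $P_0$.

Use the inner product $\langle P,Q\rangle=\sum PQ/Q_{1,0}$. Summing the Poisson series gives
$$\langle Q_{\ell,\xi},Q_{\ell,\xi'}\rangle=\exp\big(2(\ell-1)^2+2\xi\xi'\lambda^2\big),\qquad\xi,\xi'\in\{-1,0,1\}.$$
Hence, for both levels,
$$\big\|\tfrac12Q_{\ell,1}+\tfrac12Q_{\ell,-1}-Q_{\ell,0}\big\|^2=e^{2(\ell-1)^2}\big(\cosh(2\lambda^2)-1\big)\le21\lambda^4.$$

Under $P_0$ the averaged law of a pair is pointwise at least $\eta Q_{1,0}$. By convexity of the squared norm, each pair contributes a $\chi^2$-divergence of at most $21\lambda^4/\eta$. Therefore
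$$\mathrm{KL}(P_k\|P_0)\le\frac{21G^2\lambda^4}\eta\lesssim\max\left\{\frac{\gamma^4r^4}{G^2},\ \frac{\gamma^4r^3}G\right\}\lesssim c_1^3L.\tag{11}$$
The last step uses both terms of the minimum defining $\Psi$. Fix $c_1$ so that this divergence is below $L/2$.

**Reduction.** Suppose a learner succeeds with $n\le Gr/(400\beta T)$. We simulate its sample from the streams.

First draw which prompts are informative, and draw the labels $u_t$. For each informative position, take the next element $(B,z)$ of stream $u_t$ and set $B_t=B$. Report either $z$ or $(u_t,0)$ according to a fair coin. Abort if a stream runs out. With infinite streams, this would produce exactly the training law.

With probability at least $0.99$, there are at most $100\beta nT\le Gr/4$ informative positions. In that case a given stream is asked for more than $r/2$ elements with probability at most $e^{-r/12}$. It holds fewer than $r/2$ elements with probability at most $e^{-r/8}$. Since $r\ge c_1K^{1/3}$, we can choose $K_0$ so that an abort or an inadmissible channel has probability at most $1/8$.

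Let $A_k$ be the event that the simulation finishes and the output is within $\epsilon$ of $g_k$ up to relabeling. These events are disjoint, and $P_k(A_k)\ge3/4$.

The channel under $g_0$ is always admissible, so $\sum_{k\ge1}P_0(A_k)\le\delta$. Some $k\ge1$ thus has $P_0(A_k)\le\delta/(N-1)$. Data processing and $L\ge\log64$ give
$$\mathrm{KL}(P_k\|P_0)\ge\tfrac34\log\frac{N-1}\delta-\log2\ge L/2.$$
This contradicts (11). Hence $n\gtrsim Gr/(\epsilon T)\asymp\Psi/(\epsilon T)$. ∎

### C.4 Proof of Corollary 5.5

Let $\sigma$ attain $\mathrm{err}^\circ(\hat g)$. Given $m$ clean triples, let $\hat\sigma(j)$ be a most frequent clean token among those with $\hat g_t(x)=j$. Call a triple *good* if $\sigma\circ\hat g$ is correct on it, and *bad* otherwise.

By Chernoff bounds, the following two statements hold except with probability $(2^K+1)e^{-m\epsilon/3}$. There are at most $2m\epsilon$ bad triples. Every $J\subseteq\Sigma$ with $\Pr(\hat g_t(x)\in J)>8\epsilon$ receives at least $3.5m\epsilon$ good triples.

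Now take $J=\{j:\hat\sigma(j)\ne\sigma(j)\}$. Each $j\in J$ receives at least as many bad triples as good ones. So $J$ has mass at most $8\epsilon$, and $\mathrm{err}(\hat\sigma\circ\hat g)\le9\epsilon$. ∎
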